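# Precision versus stealth in breaching controller confidentiality: an exact threshold for smooth nonlinear systems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller is confidential if an adversary who knows the models and commands the sensors, but cannot see the actuators, is unable to track its state. We determine how conspicuous such an adversary must become in order to succeed. The setting is a discrete-time nonlinear loop with nondegenerate Gaussian noise and a $C^\infty$ controller with bounded derivatives. Without attack, the loop is assumed exponentially input-to-state stable, and the noise can return it to its initial distribution. Stealth is measured by the false-alarm exponent $\varepsilon$ above which all detectors are evaded. The threshold for tracking at exponential rate $\alpha\ge0$ is the large deviation rate $I(\alpha)$ of the event that the controller contracts at rate $\alpha$ in normal operation. For $\varepsilon<I(\alpha)$, every causal attack fails almost surely, and a single monitor of the controller's Jacobian enforces this. For $\varepsilon>I(\alpha)$, except possibly at one value of $\alpha$, a dual-mode attack succeeds with positive probability. This probability is arbitrarily close to one if the controller's state is bounded and any two of its states can be merged or told apart by probing.

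## I. Introduction

Many undetectable attacks on cyber-physical systems are computed from the state of the controller. This state is never transmitted, so the adversary must first infer it from the sensors. Whether that can be done, and whether the operator can notice the attempt, is the problem of controller confidentiality.

For linear Gaussian loops, Umsonst and Sandberg [1] showed that an eavesdropper can drive its error covariance to zero exactly when the controller has no pole outside the unit circle. Chong [2] raised the nonlinear problem and observed that the adversary can gain by probing the controller through the sensors. Under a robust observability condition adapted from [3], her scheme estimates the state of a noise-free loop with bounded error while keeping the loop practically stable. That work points to a balance between precision and stealth, but gives sufficient conditions only, and leaves noise and defences open. Stealth has been traded against physical damage in [4]–[6]. We know of no such trade-off for confidentiality, nor of a confidentiality guarantee for general nonlinear controllers against adaptive attacks.

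In this paper, we find the exact balance for smooth, stable and sufficiently excited loops (Assumptions 1 and 2). We use the discrete-time stochastic setting of [1]. The noise matters, since in a noise-free asymptotically stable loop the constant estimate zero already converges.

Our first result is that an accurate estimate of the controller's state forces the controller to stop expanding, and an exponentially accurate one forces it to contract. This holds however the adversary probes and filters. The operator can compute the contraction rate from its own data. Hence a successful adversary must reproduce an event whose probability in normal operation is about $e^{-nI(\alpha)}$ over $n$ steps. Our second result is that nothing rarer is needed, except possibly at one rate $\alpha$. The adversary first locates the state roughly, and then feeds the controller from a simulated loop that is conditioned to contract. For linear controllers $I$ takes only the values $0$ and $\infty$, so a finite positive price is a nonlinear effect.

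Stealth here concerns what the operator can observe. The attack also keeps the physical plant bounded, as required in [2], when the plant is open-loop exponentially input-to-state stable. The impossibility result has no such restriction.

Several ideas are borrowed. Obstructions to estimating autonomous chaotic systems appear in [7], [8], and synchronisation under a negative conditional Lyapunov exponent is classical [9], [10]. Our volume estimate is Yomdin's reparametrisation argument [11], used in the manner of Kozlovski [12] and Burguet [13]. Hiding behind a simulated plant goes back to covert attacks [14]. The localisation step combines homing experiments for automata [15] with a contraction argument from the theory of proximal actions [16, Ch. VI].

Sections II and III give the notation and the problem. Section IV treats eavesdropping, and Section V describes the invasive attack. The threshold is established in Section VI, and Section VII concludes. The remaining proofs are in the Appendix.

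## II. Preliminaries

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $B(c,r)$ is a closed ball. Logarithms are natural and $\log0=-\infty$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$. A *word* is a finite sequence $\mathbf y=(y_0,\dots,y_{n-1})$ of controller inputs.

## III. Motivation and problem formulation

### A. Plant and controller models

The plant and the controller are

$$x_{k+1}=f_p(x_k,u_k)+w_k,\qquad s_k=h(x_k)+v_k,\qquad y_k=s_k+a_k,\tag{1}$$

$$z_{k+1}=f_c(z_k,y_k),\qquad u_k=\kappa(z_k,y_k).\tag{2}$$

Here $x_k$ is the plant's state, $z_k\in\mathbb R^d$ the controller's state, $s_k$ the true sensor reading and $a_k$ the attack signal. Put $\xi_k=(x_k,z_k)$.

**Assumption 1 (Regularity).**

1. The maps $f_p,h,f_c,\kappa$ are continuous. For some $L\ge1$, $f_p$ is $L$-Lipschitz in $u$, and $f_c,\kappa$ are $L$-Lipschitz in $z$.
2. The map $f_c$ is $C^\infty$ in $z$, and each $z$-derivative of positive order is bounded uniformly in $(z,y)$.
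3. The variables $\xi_0$, $w_k\sim\mathcal N(0,W)$ and $v_k\sim\mathcal N(0,V)$ are independent, with $W,V\succ0$. The law $\pi_0$ of $\xi_0$ has a bounded density with compact support. $\square$

We write $\mathbb P$ for probabilities under attack and $\mathbb P^\circ$ for those with $a\equiv0$. The unattacked loop started at $\xi$ has law $\mathbb P^\circ_\xi$.

**Assumption 2 (Unattacked loop is stable and excited).**

1. There are $c_0>0$ and $\rho\in(0,1)$ such that, for $a\equiv0$ and all initial states and noise sequences,
$$|\xi_n|\le c_0\Big(1+\rho^n|\xi_0|+\sum_{k<n}\rho^{n-k}(|w_k|+|v_k|)\Big).\tag{3}$$
2. For each $R>0$ there are $m\ge1$ and $c_R>0$ such that
$$\mathbb P^\circ_\xi(\xi_m\in\cdot)\ge c_R\,\pi_0\quad\text{whenever }|\xi|\le R.\tag{4}$$
$\square$

Condition (4) says that the noise can return the loop to its initial distribution. It holds for linear loops with a controllable controller, and whenever $f_c(z,y)=g(z)+By$ with $B$ of full row rank.

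For a word $\mathbf y$, let $F_{\mathbf y}(z)$ be the state that (2) reaches from $z$. When the inputs are understood, $F_k$ denotes the map for the first $k$ of them. The central quantity is

$$J_n=DF_n(z_0)=D_zf_c(z_{n-1},y_{n-1})\cdots D_zf_c(z_0,y_0).$$

This is the Jacobian of the controller alone, with the received signal held fixed. It may grow although the loop is stable. The operator can compute it from its record $O_n=(z_0,y_0,\dots,y_{n-1})$.

### B. Adversary model and objectives

**Assumption 3 (Adversary model).** The adversary knows (1), (2), $W$, $V$ and $\pi_0$. It has private randomness $\omega$, independent of $\xi_0$ and the noise. The transmitted signal $y_k$ and the estimate $\hat z_k$ are arbitrary measurable functions of $(\omega,s_0,\dots,s_k)$. $\square$

A choice of these functions is a *strategy*. No limit is placed on amplitude or computation.

**Objective 1 (Estimation at rate $\alpha\ge0$).**
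$$\mathcal E_n(\alpha):=\frac1n\sum_{k=0}^ne^{2\alpha k}|\hat z_k-z_k|^2\longrightarrow0.\qquad\square$$

For $\alpha=0$, this asks only that the time-averaged squared error vanish.

**Objective 2 ($\varepsilon$-stealth on an event $G$).** There is a constant $C$ such that, for all $n$ and all Borel sets $A$,
$$\mathbb P(G\cap\{O_n\in A\})\le Ce^{\varepsilon n}\,\mathbb P^\circ(O_n\in A).\qquad\square\tag{5}$$

Under (5), every detector whose false-alarm probability decays with an exponent larger than $\varepsilon$ almost surely fires only finitely often on $G$. Smaller $\varepsilon$ thus means better stealth. This is a version of the $\varepsilon$-stealthiness of [4].

Let $p^*(\alpha,\varepsilon)$ be the supremum of $\mathbb P(G)$ over all strategies and all events $G$ on which both objectives hold. We ask when $p^*$ is zero and when it is one.

## IV. Sensors are only read

An eavesdropper satisfies (5) with $\varepsilon=0$. Its precision is governed by one Lyapunov exponent.

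**Proposition 1.** Let Assumptions 1–3 hold and $a\equiv0$. Then $\frac1n\log\|J_n\|$ converges almost surely to a constant $\lambda\in[-\infty,\infty)$. Let $\alpha\ge0$.

1. If $\alpha>-\lambda$, there is $c>0$ such that every estimator satisfies $\liminf_n\mathcal E_n(\alpha)\ge c$ almost surely.
2. If $\alpha<-\lambda$, then for every $\zeta>0$ there is a finite bank of copies of (2), at least one of which achieves Objective 1 with probability at least $1-\zeta$. In particular, a single copy achieves it with positive probability. $\square$

The successful copy in item 2 may depend on the realisation. For a linear controller, $e^\lambda$ is the spectral radius of its state matrix, so this is the nonlinear form of the criterion in [1], apart from the marginal case.

## V. Sensors are read AND manipulated

An active adversary can change the growth rate of $J_n$. The price of doing so is

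$$I(\alpha):=\sup_{b<\alpha}\ \liminf_{n\to\infty}\ -\frac1n\log\mathbb P^\circ\big(\|J_n\|\le e^{-bn}\big)\in[0,\infty],\qquad\alpha\in\mathbb R.\tag{6}$$

This function involves only the unattacked loop, and it vanishes for $\alpha\le-\lambda$. Put $\bar\alpha=\sup\{\alpha:I(\alpha)<\infty\}$. The next lemma turns the rare event in (6) into a block that can be repeated.

**Lemma 1.** Under Assumptions 1 and 2, $I$ is nondecreasing and convex. Let $K=B(0,R)\supset\operatorname{supp}\pi_0$, with $R$ sufficiently large. If $0\le\alpha<\bar\alpha$ and $\varepsilon>I(\alpha)$, there are $b>\alpha$, $N\ge1$ and $r,R'>0$ such that the event

$$\Gamma=\Big\{\sup_{B(z_0,r)}\|DF_N\|\le e^{-bN},\quad\xi_N\in K,\quad|w_k|,|v_k|\le R'\text{ for }k<N\Big\}$$

satisfies $\mathbb P^\circ_\xi(\Gamma)\ge e^{-\varepsilon N}$ for all $\xi\in K$. $\square$

The adversary uses these blocks in the following scheme.

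*Probing mode ($0\le k<T$, with $T\ge1$).* Given a word $\mathbf y^*$ and a radius $\sigma>0$, the adversary sends independent signals $y_k$, uniform on $B(y_k^*,\sigma)$, and sets $\hat z_k=0$. It then forms an estimate $\hat z_T=\Psi(s_0,\dots,s_{T-1})$, where $|\Psi|\le R-1$.

*Synchronising mode ($k\ge T$).* The adversary draws $\tilde x_T$ uniformly from the unit ball, runs the simulated loop

$$y_k=h(\tilde x_k)+\tilde v_k,\quad\hat z_{k+1}=f_c(\hat z_k,y_k),\quad\tilde x_{k+1}=f_p(\tilde x_k,\kappa(\hat z_k,y_k))+\tilde w_k,\tag{7}$$

and transmits $y_k$. At each time $T+jN$, it draws the next $N$ noise pairs $(\tilde w_k,\tilde v_k)$ from their Gaussian law conditioned on $\Gamma$ occurring for (7). The simulated state lies in $K$ at all these times, so this is well defined.

The scheme works on the event $G_0=\{|\hat z_T-z_T|\le r\}$. To make $G_0$ likely, we use a weak observability notion. Let $Q^{\mathbf y}_{x,z}$ be the law of $(s_0,\dots,s_{n-1})$ when a word $\mathbf y$ of length $n$ is sent and the initial state is $(x,z)$.

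**Definition 1 (Probe-detectability).** Two controller states $z\ne z'$ are

- *mergeable* if $\inf_{\mathbf y}|F_{\mathbf y}(z)-F_{\mathbf y}(z')|=0$;
- *distinguishable* if $\inf_xQ^{\mathbf y}_{x,z}(A)>\sup_xQ^{\mathbf y}_{x,z'}(A)$ for some word $\mathbf y$ and Borel set $A$.

The loop is *probe-detectable* if there is a compact set $Z$ such that $z_0\in Z$ almost surely, $f_c(Z,y)\subset Z$ for all $y$, and any two distinct points of $Z$ are mergeable or distinguishable. $\square$

The word may depend on the pair, whereas robust observability [2], [3] asks for one probe and a reconstruction map. For a linear plant, a pair is distinguishable as soon as some word gives different noise-free readings from $(x,z)$ and $(x',z')$ for all $x,x'$. The two sets of noise-free readings are then disjoint parallel affine subspaces, and a half-space serves as $A$.

## VI. Main result

We treat the two objectives in Sections VI-A and VI-B, and combine them in Section VI-C.

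### A. Objective 1: estimation requires contraction

The following finite-horizon inequality holds for every attack, stealthy or not. It needs neither stability nor observability.

**Proposition 2.** Let Assumptions 1 and 3 hold. For all $\alpha\ge0$ and $\eta>0$ there is a constant $C$ such that, for every strategy, $n\ge1$ and $t\ge0$,

$$\mathbb P\Big(\log\|J_n\|>\big(\eta-\alpha+C\mathcal E_n(\alpha)\big)n+t\Big)\le Ce^{-t/2}.\qquad\square\tag{8}$$

The reason is twofold. Few initial states can follow a given estimate while being expanded. An adversary whose estimate is accurate learns too little from the sensors to find those states. The first point is made precise by the next lemma.

**Lemma 2.** Under Assumption 1, for all $\alpha\ge0$ and $\eta>0$ there are $\delta,C>0$ such that, for every $n$, every word of length $n$ and all $c_0,\dots,c_n\in\mathbb R^d$,

$$\int_{\mathcal B}\|DF_n(z)\|\,dz\le Ce^{(\eta-\alpha)n},\qquad\mathcal B=\{z:|F_k(z)-c_k|\le\delta e^{-\alpha k},\ 0\le k\le n\}.\qquad\square$$

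*Proof of Proposition 2.* Take $\delta$ from Lemma 2 with $\eta/2$ in place of $\eta$, and put $\delta_k=\delta e^{-\alpha k}$. The constants below do not depend on $n$ or on the strategy.

*Step 1: fixed data.* Fix a word and points $\hat z_1,\dots,\hat z_n$. Call $k\in\{1,\dots,n\}$ a miss for $z$ if $|F_k(z)-\hat z_k|>\delta_k$, and let $M(z)$ be the number of misses. Let $B_0$ be a ball containing $z_0$ almost surely, covered by $D_0$ balls of radius $\delta$. Let $D$ unit balls cover a ball of radius $Le^\alpha$.

The points of $B_0$ with a given set $S$ of misses are covered by $D_0D^{|S|}$ sets of the form $\mathcal B$. Indeed, there are $D_0$ choices for $c_0$, and for $k\notin S$ we take $c_k=\hat z_k$. For $k\in S$, the point $F_k(z)$ lies within $L\delta_{k-1}=Le^\alpha\delta_k$ of $f_c(c_{k-1},y_{k-1})$, so $D$ choices of $c_k$ suffice.

Choose $\beta>0$ with $1+De^{-\beta}\le e^{\eta/2}$. Summing Lemma 2 over $S$ gives

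$$\int_{B_0}\|DF_n(z)\|e^{-\beta M(z)}dz\le C_1e^{(\eta/2-\alpha)n}(1+De^{-\beta})^n\le C_1e^{(\eta-\alpha)n}.\tag{9}$$

*Step 2: removing the dependence of the data on $z_0$.* For the actual signals and estimates, put $X=\|J_n\|e^{-\beta M(z_0)}$ and

$$\Delta_k=f_p(x_k,u_k)-f_p(x_k,\kappa(\hat z_k,y_k)),\qquad Y=\sum_{k<n}\Delta_k^\top W^{-1}\Delta_k,$$

$$\Lambda=\prod_{k<n}\frac{\phi_W(w_k+\Delta_k)}{\phi_W(w_k)}=\exp\Big(-\sum_{k<n}\Delta_k^\top W^{-1}w_k-\frac Y2\Big).$$

The vector $\Delta_k$ is determined by $(\omega,\xi_0,v_0,\dots,v_k,w_0,\dots,w_{k-1})$, which is independent of $w_k$. Hence $\Lambda\,d\mathbb P$ is a probability measure. With $w_k'=w_k+\Delta_k$, the variables $(\omega,\xi_0,v,w')$ have under this measure the law that $(\omega,\xi_0,v,w)$ has under $\mathbb P$. Moreover,

$$x_{k+1}=f_p(x_k,\kappa(\hat z_k,y_k))+w_k'.$$

Thus $(y_k,\hat z_k)_{k\le n}$ is a function of $(\omega,x_0,v,w')$ that does not involve $z_0$. We integrate over $z_0$ first, using (9) and the bounded, compactly supported density of $\pi_0$. This yields

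$$\mathbb E[\Lambda X]\le C_2e^{(\eta-\alpha)n}.$$

*Step 3: returning to $\mathbb P$.* The variable $\Lambda^{-1}e^{-Y}=\exp(\sum_{k<n}\Delta_k^\top W^{-1}w_k-Y/2)$ has mean one. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(Xe^{-Y})^{1/2}\big]\le\mathbb E[\Lambda X]^{1/2}\,\mathbb E[\Lambda^{-1}e^{-Y}]^{1/2}\le\big(C_2e^{(\eta-\alpha)n}\big)^{1/2}.$$

By Markov's inequality, $\log\|J_n\|\le(\eta-\alpha)n+\beta M(z_0)+Y+t$ outside an event of probability at most $\sqrt{C_2}\,e^{-t/2}$. Finally, $M(z_0)\le\delta^{-2}n\mathcal E_n(\alpha)$ and $Y\le\|W^{-1}\|L^4n\mathcal E_n(\alpha)$. $\square$

We now turn to the scheme of Section V.

**Lemma 3.** Let Assumption 1 hold and the loop be probe-detectable. Suppose that, for each $c\in Z$, some infinite input sequence gives $\operatorname{diam}F_k(B(c,r))\to0$. Then for every $\zeta>0$ there is a probing mode, with $\Psi$ taking values in $Z$, such that $\mathbb P(G_0)\ge1-\zeta$. $\square$

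**Proposition 3.** Let Assumptions 1–3 hold, $0\le\alpha<\bar\alpha$ and $\varepsilon>I(\alpha)$. On $G_0$, the scheme satisfies

$$|\hat z_k-z_k|\le Ce^{-bk},\qquad k\ge T,\tag{10}$$

with a deterministic $C$, and so achieves Objective 1. Its parameters can be chosen so that $\mathbb P(G_0)>0$. If the loop is probe-detectable, $\mathbb P(G_0)$ can be made arbitrarily close to one. $\square$

*Proof.* The true and the simulated controller receive the same inputs. By the definition of $\Gamma$ and induction, $|\hat z_{T+jN}-z_{T+jN}|\le re^{-bjN}$ on $G_0$. Within a block, the error grows by a factor of at most $L^N$. This gives (10), and Objective 1 follows from $b>\alpha$.

For positive probability, take $T=1$, $y_0^*=0$, $\sigma=1$ and $\Psi\equiv f_c(z^\circ,0)$, with $z^\circ$ in the support of the law of $z_0$. Take $R\ge1+|\Psi|$ in Lemma 1. Then $\mathbb P(G_0)>0$ by continuity of $f_c$.

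In the probe-detectable case, take $R\ge1+\max_Z|z|$. For $c\in Z$, successive blocks in $\Gamma$ started at $(0,c)\in K$ shrink the diameter of $B(c,r)$ to zero. Hence Lemma 3 applies. $\square$

### B. Objective 2: the cost of conditioning

**Proposition 4.** In the setting of Proposition 3, for every $\zeta>0$ there is an event $G\subset G_0$ with $\mathbb P(G_0\setminus G)\le\zeta$ on which the scheme is $\varepsilon$-stealthy. $\square$

*Proof.* We compare the simulated plant under $\mathbb P$ with the real plant under $\mathbb P^\circ$. Let $\Xi=(O_T,\tilde x_T)$ under $\mathbb P$, and $\Xi=(O_T,x_T)$ under $\mathbb P^\circ$. Given $z_0$, the remaining components of $\Xi$ have a density in both cases. Under $\mathbb P^\circ$ it is everywhere positive, because $T\ge1$ and $W,V\succ0$. So the first law of $\Xi$ has a density $\varrho$ with respect to the second. Put $G=G_0\cap\{\varrho(\Xi)\le C_1\}$, with $C_1$ so large that $\mathbb P(G_0\setminus G)\le\zeta$.

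Let $n=T+jN$, and let $\mathcal H$ be the $\sigma$-field generated by $\Xi$ and $\hat z_T$. It contains $G$. Given $\mathcal H$, the path $(y_k,\tilde x_{k+1})_{T\le k<n}$ has a density that vanishes unless every block lies in $\Gamma$. By Lemma 1, this density is at most

$$e^{\varepsilon jN}\prod_{k=T}^{n-1}\phi_V(\tilde v_k)\,\phi_W(\tilde w_k).$$

Given the same value of $\Xi$, the unattacked loop assigns to the same path the density

$$\prod_{k=T}^{n-1}\phi_V(\tilde v_k)\,\phi_W(\tilde w_k+\tilde\Delta_k),\qquad\tilde\Delta_k=f_p(\tilde x_k,\kappa(\hat z_k,y_k))-f_p(\tilde x_k,\kappa(z_k,y_k)).$$

On $G_0$, and where the first density is positive, we have $|\tilde w_k|\le R'$, and (10) gives $|\tilde\Delta_k|\le L^2Ce^{-bk}$. Therefore

$$\sum_k\log\frac{\phi_W(\tilde w_k)}{\phi_W(\tilde w_k+\tilde\Delta_k)}\le\|W^{-1}\|\sum_k\Big(R'|\tilde\Delta_k|+\tfrac12|\tilde\Delta_k|^2\Big)\le\log C_2,$$

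with $C_2$ independent of $n$. Writing $\psi(\Xi)=\mathbb P^\circ(O_n\in A\mid\Xi)$, we obtain

$$\mathbb P(G\cap\{O_n\in A\})\le C_2e^{\varepsilon n}\,\mathbb E\big[\mathbf 1_{\{\varrho(\Xi)\le C_1\}}\psi(\Xi)\big]\le C_1C_2e^{\varepsilon n}\,\mathbb P^\circ(O_n\in A).$$

Any other $n$ can be rounded up to the form $T+jN$, at the cost of a factor $e^{\varepsilon(T+N)}$. $\square$

### C. Achieving Objectives 1 and 2: the exact threshold

**Theorem 1.** Let Assumptions 1–3 hold, and let $\alpha,\varepsilon\ge0$.

1. If $\varepsilon<I(\alpha)$, then $p^*(\alpha,\varepsilon)=0$. More precisely, there are $b<\alpha$, $\varepsilon'>\varepsilon$ and $c>0$ such that the monitor
$$\text{alarm at time }n\iff\|J_n\|\le e^{-bn}\tag{11}$$
has false-alarm probability at most $e^{-\varepsilon'n}$ for large $n$. Under every strategy, almost surely, at each sufficiently large $n$ either the alarm is raised or $\mathcal E_n(\alpha)\ge c$.
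2. If $\varepsilon>I(\alpha)$ and $\alpha\ne\bar\alpha$, then $p^*(\alpha,\varepsilon)>0$.
3. If $\varepsilon>I(\alpha)$, $\alpha\ne\bar\alpha$ and the loop is probe-detectable, then $p^*(\alpha,\varepsilon)=1$. $\square$

*Proof.* In case 1, definition (6) provides $b<\alpha$ and $\varepsilon'>\varepsilon$ with the stated false-alarm bound. Apply (8) with $\eta=(\alpha-b)/3$ and $t=\eta n$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\tfrac1n\log\|J_n\|\le-b-\eta+C\mathcal E_n(\alpha).$$

If there is no alarm at such a time, then $\mathcal E_n(\alpha)\ge c:=\eta/C$. Now suppose that (5) holds on $G$. Then $\sum_n\mathbb P(G\cap\{\text{alarm at }n\})<\infty$, so $\liminf_n\mathcal E_n(\alpha)\ge c$ almost surely on $G$. Hence Objective 1 can hold on $G$ only if $\mathbb P(G)=0$.

In cases 2 and 3, $I(\alpha)$ is finite and $\alpha\ne\bar\alpha$, so $\alpha<\bar\alpha$. Propositions 3 and 4 give the claims. $\square$

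**Remark 1 (Defences).** If $I(0)>0$, the monitor (11) exposes every attack whose average squared error vanishes. It requires no injected noise and no change to the control law. If $\|DF_n(z)\|\ge ce^{\mu n}$ for all words and states, with $c,\mu>0$, then (8) bounds the average error away from zero under every attack, without any monitor. This extends the protection given by unstable linear controllers [1] to nonlinear plants and active adversaries.

**Remark 2 (The physical plant).** The transmitted signal is bounded by a deterministic constant, and on $G_0$ so is $u_k$. If the plant is exponentially input-to-state stable with respect to $(u,w)$, it follows that $\sup_k\mathbb E[|x_k|^2\mathbf 1_G]<\infty$. An open-loop unstable plant may diverge during the attack.

Whether the price is finite is a deterministic question about the controller, and periodic probing, as used in [2], decides it.

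**Corollary 1.** Let Assumptions 1 and 2 hold and $\alpha\ge0$. Then $\alpha<\bar\alpha$ if and only if there are a word $\mathbf y$ of some length $n\ge1$ and a closed ball $B$ such that

$$\mathbb P(z_0\in B)>0,\qquad F_{\mathbf y}(B)\subset\operatorname{int}B,\qquad\max_B\|DF_{\mathbf y}\|<e^{-\alpha n}.\qquad\square$$

**Example.** Consider the scalar plant $x_{k+1}=u_k+w_k$, $s_k=x_k+v_k$, with the saturating controller

$$z_{k+1}=u_k=g\int_0^{y_k-z_k}e^{-\tau^2/2}d\tau,\qquad g>1.$$

Let $Z=[-g\sqrt{\pi/2},g\sqrt{\pi/2}]$, and let $\pi_0$ be as in Assumption 1 with support in $\mathbb R\times\operatorname{int}Z$. Assumptions 1 and 2 hold with $m=1$. Large inputs merge any two states, so the loop is probe-detectable. We have

$$\log|J_n|=n\log g-\tfrac12\sum_{k<n}(y_k-z_k)^2.$$

Without attack, the variables $y_k-z_k=w_{k-1}+v_k$, $k\ge1$, are independent $\mathcal N(0,\nu)$ with $\nu=W+V$. The term $k=0$ is independent of them and has lighter tails. Cramér's theorem [17] gives $\lambda=\log g-\nu/2$, $\bar\alpha=\infty$ and

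$$I(\alpha)=\tfrac12(\vartheta-1-\log\vartheta),\qquad\vartheta=\max\Big\{1,\frac{2(\alpha+\log g)}{\nu}\Big\}.$$

For $\nu<2\log g$, every eavesdropper fails, while an active adversary succeeds at any $\varepsilon>I(0)>0$. For $\nu>2\log g$, listening suffices in the sense of Proposition 1. Thus, although [2] suggests noise as a means of protection, more plant or sensor noise can also destroy confidentiality.

## VII. Conclusion and future work

For smooth, stable and sufficiently excited loops with Gaussian noise, the stealth an adversary must give up to track the controller equals the large deviation cost of making the controller contract. The boundary cases $\varepsilon=I(\alpha)$ and $\alpha=\bar\alpha$ are not fully decided here. Other open questions are the threshold for an adversary who must also stabilise an unstable plant, the continuous-time case, and the design of controllers that maximise $I(0)$ at a given performance.

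## Appendix

### A. Proof of Lemma 1

Monotonicity is clear from (6). The rest follows the subadditive method for large deviations [17]. Take $R$ so large that $K\supset\operatorname{supp}\pi_0$ and

$$R\ge2c_0\big(2+(1-\rho)^{-1}\mathbb E(|w_0|+|v_0|)\big).$$

*Step 1.* We claim that, for all real $\mu'<\mu$ and $\varepsilon>I(\mu)$, there is $N$ with

$$\inf_{\xi\in K}\mathbb P^\circ_\xi\big(\|J_N\|\le e^{-\mu'N},\ \xi_N\in K\big)>e^{-\varepsilon N}.\tag{12}$$

Pick $\mu''\in(\mu',\mu)$ and $\varepsilon'\in(I(\mu),\varepsilon)$. For arbitrarily large $n$, we have $\mathbb P^\circ(\|J_n\|\le e^{-\mu''n})\ge e^{-\varepsilon'n}$. By (3) and Gaussian tails, $\mathbb P^\circ(|\xi_n|>n)\le Cne^{-cn^2}$ for some $c,C>0$. So for arbitrarily large $n$,

$$\mathbb P^\circ\big(\|J_n\|\le e^{-\mu''n},\ |\xi_n|\le n\big)\ge\tfrac12e^{-\varepsilon'n}.$$

Put $\ell=\lceil\log n/\log(1/\rho)\rceil$. If $|\xi|\le n$, then (3) gives $\mathbb E^\circ_\xi|\xi_\ell|\le R/2$, and hence $\mathbb P^\circ_\xi(\xi_\ell\in K)\ge1/2$.

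Starting in $K$, use $m$ steps for (4), then these $n$ steps, then these $\ell$ steps. Let $N=m+n+\ell$. With probability at least $\frac14c_Re^{-\varepsilon'n}$, we have $\xi_N\in K$ and $\|J_N\|\le L^{m+\ell}e^{-\mu''n}$. Since $m+\ell=o(n)$, this proves (12).

*Step 2.* For $i=1,2$, let $\mu_i'<\mu_i$ and $\varepsilon_i>I(\mu_i)$, with block lengths $N_i$ from (12). For $t\in(0,1)$, concatenate $\lfloor tn/N_1\rfloor$ blocks of the first kind and $\lfloor(1-t)n/N_2\rfloor$ of the second. The total length is $n'=n-O(1)$, and

$$\log\|J_{n'}\|\le-(t\mu_1'+(1-t)\mu_2')n+O(1)$$

with $\mathbb P^\circ$-probability at least $e^{-(t\varepsilon_1+(1-t)\varepsilon_2)n}$. Letting $n\to\infty$, then $\mu_i'\uparrow\mu_i$ and $\varepsilon_i\downarrow I(\mu_i)$, proves convexity.

*Step 3.* Being finite and convex on $(-\infty,\bar\alpha)$, the function $I$ is continuous there. Choose $\alpha<b<\mu'<\mu$ with $I(\mu)<\varepsilon$, and take $N$ from (12). The second derivative of $F_N$ is bounded uniformly over words. So for small $r$, the bound $\|J_N\|\le e^{-\mu'N}$ implies $\|DF_N\|\le e^{-bN}$ on $B(z_0,r)$. The probability that some noise term in the block exceeds $R'$ does not depend on $\xi$ and tends to zero as $R'\to\infty$. Since (12) is strict, the lemma follows. $\square$

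### B. Proof of Lemma 2

We give Yomdin's argument for curves in full, since uniformity over inputs is essential. Fix an integer $q\ge2$. Call a curve $\gamma:[0,1]\to\mathbb R^d$ *tame* if $|\gamma^{(j)}|\le1$ for $1\le j\le q$. A restriction to a subinterval is always reparametrised affinely by $[0,1]$.

*Claim.* Let $\gamma$ be tame, and let $g:\mathbb R^d\to\mathbb R^d$ satisfy $\|D^jg\|\le M$ for $1\le j\le q$, where $M\ge1$. Then $\{|g\circ\gamma|\le1\}$ is covered by at most $A_qM^{1/q}$ intervals on which $g\circ\gamma$ is tame. The constant $A_q$ depends only on $q$ and $d$.

By the chain rule, $|(g\circ\gamma)^{(q)}|\le B_qM$ for a constant $B_q$. Cut $[0,1]$ into $\lceil(B_qM)^{1/q}\rceil$ equal pieces. On each piece the $q$-th derivative is at most one. The curve is therefore a polynomial $P$ of degree less than $q$, plus a remainder whose derivatives of orders $0,\dots,q$ are at most one.

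The points to be covered lie in $\{|P|^2\le4\}$, which consists of at most $q$ intervals. On each of these, the reparametrised polynomial is bounded by $2$. By equivalence of norms on polynomials of degree less than $q$, its derivatives are bounded by a constant $A_q'$. Cutting each interval into $\lceil A_q'+1\rceil$ equal pieces proves the claim.

Choose $q$ with $(\alpha+\log L)/q\le\eta/2$, and then an integer $p\ge1$ with $A_q\le e^{\eta p/2}$. For $M=(Le^\alpha)^p$, we have $A_qM^{1/q}\le e^{\eta p}$. Let $H_i$ be the controller's map from time $ip$ to time $(i+1)p$. With $\delta_k=\delta e^{-\alpha k}$, put

$$g_i(z)=\delta_{(i+1)p}^{-1}\big(H_i(c_{ip}+\delta_{ip}z)-c_{(i+1)p}\big).$$

Then $\|D^jg_i\|\le e^{\alpha p}\delta^{j-1}\sup\|D^jH_i\|$. By Assumption 1, we can fix $\delta\in(0,1]$, independently of the word and the centres, so that this is at most $M$ for $1\le j\le q$.

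Let $\ell=\lfloor n/p\rfloor$, and take a chord of $B(c_0,\delta)$ parallel to a coordinate vector $\mathbf e$. Each half of the chord is tame in the coordinate $(z-c_0)/\delta$. Apply the claim successively with $g_0,\dots,g_{\ell-1}$. The part of the chord in $\mathcal B$ is then covered by at most $2e^{\eta n}$ segments, each of which $F_{\ell p}$ maps to a curve of arc length at most $\delta_{\ell p}$. So the integral of $|DF_{\ell p}\,\mathbf e|$ over that part is at most $2e^{\alpha p}e^{(\eta-\alpha)n}$. Integrating over parallel chords and using $\|DF_n\|\le L^p\sum_{\mathbf e}|DF_{\ell p}\,\mathbf e|$ proves the lemma. $\square$

### C. Proof of Lemma 3

Under a fixed word and initial controller state, the plant input is deterministic. For two input sequences $u,u'$ and the same initial plant state, the Kullback–Leibler divergence between the plant's path laws is at most $\frac12\|W^{-1}\|L^2\sum_k|u_k-u_k'|^2$. Pinsker's inequality then gives the following fact.

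(C) For words of a fixed length, $Q^{\mathbf y}_{x,z}$ is continuous in total variation in $(z,\mathbf y)$, uniformly in $x$.

*Step 1: reduction to a finite list.* Cover $Z$ by balls $B(c^1,r),\dots,B(c^M,r)$ with centres in $Z$. We claim that for each $j$ there is $S_j\subset Z$, with at most $j$ points, having the following property. For every $\theta>0$, some word satisfies

$$\mathbb P\big(\operatorname{dist}(F_{\mathbf y}(z_0),S_j)<\theta\big)\ge1-(1-1/M)^j.\tag{13}$$

This is trivial for $j=0$. Assume it for $j$ and fix $\theta$. Choose $\ell$ such that each ball $B(c^i,r)$ is mapped to a set of diameter less than $\theta$ by some word $\mathbf y^i$ of length $\ell$.

First send the word given by (13) for the tolerance $\theta L^{-\ell}$. The state misses this tolerance with some probability $\mu\le(1-1/M)^j$. For some $i$, it misses the tolerance and lies in $B(c^i,r)$ with probability at least $\mu/M$. Now send $\mathbf y^i$. With probability at least $1-(1-1/M)^{j+1}$, the state is within $\theta$ of the set $F_{\mathbf y^i}(S_j\cup\{c^i\})$.

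These sets have at most $j+1$ points and lie in the compact set $Z$. So they converge along some sequence $\theta\to0$, and the limit serves as $S_{j+1}$.

*Step 2: resolving a finite list.* Fix $\zeta>0$. We claim that every nonempty finite $S\subset Z$ admits a nonempty word, a $Z$-valued estimator and a tolerance $\theta>0$ with the following property. Suppose that the controller starts within $\theta$ of $S$, and that each input is within $\theta$ of its prescribed value. Then, for every initial plant state, the final estimation error is at most $r$ with probability at least $1-\zeta$. We use induction on $|S|$.

Suppose first that some pair in $S$ is mergeable. By compactness, the images of $S$ under a sequence of words converge to a set $S'\subset Z$ with fewer points. Take the procedure for $S'$, with tolerance $\theta'$, and precede it by a word that brings $S$ within $\theta'/2$ of $S'$. By continuity and the uniformity in the plant state, this works for small $\theta$.

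Suppose next that no pair is mergeable, which includes the case $|S|=1$. For distinct $c,c'\in S$, let $\mathcal K$ be the closure of the set of all pairs $(F_{\mathbf y}(c),F_{\mathbf y}(c'))$. This set is compact, invariant under all words and disjoint from the diagonal. So none of its pairs is mergeable, and all are distinguishable. By (C) and compactness, there are $\gamma>0$ and finitely many triples $(\mathbf y,A,\tau)$ such that each $(z,z')\in\mathcal K$ has a triple with

$$Q^{\mathbf y}_{x,z}(A)\ge\tau+\gamma,\qquad Q^{\mathbf y}_{x,z'}(A)\le\tau-\gamma\qquad\text{for all }x.$$

Run $\ell$ such tests in succession, each chosen for the current images of $(c,c')$. These images are deterministic, so the resulting word is fixed in advance. Each score $\mathbf 1_A-\tau$ has conditional mean at least $\gamma$ if the controller started at $c$, and at most $-\gamma$ if it started at $c'$. By the Azuma–Hoeffding inequality, in either case the sign of the total score is wrong with probability at most $e^{-\ell\gamma^2/2}$.

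Do this for all pairs in turn. Output the final image of the point that wins all its comparisons, or any point of $Z$ if there is none. For $|S|=1$, send any single input and output the image. For large $\ell$, a controller started in $S$ has its final state identified exactly with probability at least $1-\zeta/2$. By (C) and continuity of $f_c$, the claim holds for small $\theta$.

*Step 3.* Choose $j\ge1$ with $(1-1/M)^j\le\zeta$, and take the procedure and tolerance $\theta$ of Step 2 for $S_j$. Precede it by the word in (13) for the tolerance $\theta/2$. Choose $\sigma<\theta$ so small that perturbing the inputs of this first word by $\sigma$ moves the image of every point of $Z$ by less than $\theta/2$. Then $\mathbb P(G_0)\ge1-2\zeta$, and $\zeta$ is arbitrary. $\square$

### D. Proof of Proposition 1

We use Harris' theorem in the following form [18]. Suppose that a Markov kernel $P$ satisfies $PU\le U/2+B$ for a function $U\ge0$. Suppose also that $P(\xi,\cdot)$ dominates a fixed nonzero measure on $\{U\le R\}$ for some $R>4B$. Then $P$ has a unique invariant law, to which its iterates converge in total variation from every point.

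By (3) and (4), this applies with $U=|\xi|$ to a sufficiently high power of the unattacked transition kernel. Hence the loop has an invariant law $\pi$ that attracts every initial state, and the stationary process $(\xi_k,w_k,v_k)$ is mixing. Integrating (4) against $\pi$, for large $R$, gives $\pi_0\ll\pi$. So almost sure statements pass from the stationary loop to $\mathbb P^\circ$. Kingman's subadditive ergodic theorem gives the almost sure limit

$$\lambda=\lim_n\tfrac1n\mathbb E^\circ_\pi\log\|J_n\|.$$

If $\alpha>-\lambda$, apply (8) with $\eta=(\lambda+\alpha)/3$ and $t=\eta n$. The Borel–Cantelli lemma gives $\liminf_n\mathcal E_n(\alpha)\ge\eta/C$.

If $\alpha<b<-\lambda$, choose $N$ and then $\theta>0$ with $\mathbb E^\circ_\pi\log(\|J_N\|+\theta)<-bN$. Let $J^{(i)}$ be the Jacobian over the $i$-th block of $N$ steps. By Birkhoff's theorem, there is an almost surely finite $H\ge1$ with

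$$\prod_{i<j}\big(\|J^{(i)}\|+\theta\big)\le He^{-bjN}\quad\text{for all }j.$$

Choose $r$ such that $DF_N$ varies by at most $\theta$ over distances up to $r$, for all words. By induction, a copy of (2) started within $r/H$ of $z_0$ has error at most $re^{-bjN}$ at time $jN$, and so achieves Objective 1. Take $H_0$ with $\mathbb P^\circ(H>H_0)\le\zeta$, and start the copies on a finite $(r/H_0)$-net of the support of $z_0$. $\square$

### E. Proof of Corollary 1

Suppose that $\mathbf y$ and $B$ exist. The derivative $D_zf_c$ is jointly continuous, being a uniform limit of difference quotients. So the last two properties persist for all words in a neighbourhood of $\mathbf y$, with some $b>\alpha$ in place of $\alpha$.

Let $X$ be a closed ball containing $x_0$ almost surely. The unattacked density of $(y_k,x_{k+1})_{k<n}$ is positive and continuous, jointly with the initial state. So from every point of $X\times B$, the loop produces a word in that neighbourhood and returns to $X\times B$ with probability at least some $c>0$. Thus

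$$\mathbb P^\circ(\|J_{jn}\|\le e^{-bjn})\ge\mathbb P(z_0\in B)\,c^j.$$

It follows that $I(b)<\infty$ and $\bar\alpha>\alpha$.

Conversely, let $\alpha<\bar\alpha$ and apply Lemma 1. Take $(x^\circ,z^\circ)\in\operatorname{supp}\pi_0$ and $B=B(z^\circ,r)$. Starting from this point, $j$ successive blocks in $\Gamma$ end in $K$ and give a word whose map has derivative at most $e^{-bjN}$ on $B$. By (4), $m$ further inputs bring the image of $z^\circ$ within $r/2$ of $z^\circ$. The derivative of the combined map on $B$ is at most $L^me^{-bjN}$. For large $j$, this is smaller than both $1/2$ and $e^{-\alpha(jN+m)}$, as required. $\square$

## References

[1] D. Umsonst and H. Sandberg, "On the confidentiality of controller states under sensor attacks," *Automatica*, vol. 123, 2021. arXiv:2001.02714.

[2] M. S. Chong, "Controller confidentiality for nonlinear systems under sensor attacks," arXiv:2202.00664, 2022.

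[3] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[4] C.-Z. Bai, F. Pasqualetti and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017. arXiv:1704.00748.

[5] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217, 2022.

[6] A. Patil, K. Morgenstein, L. Sentis and T. Tanaka, "Path integral methods for synthesizing and preventing stealthy attacks in nonlinear cyber-physical systems," arXiv:2504.17118, 2025.

[7] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052, 2006.

[8] C. Kawan and S. Yüksel, "On optimal coding of non-linear dynamical systems," arXiv:1711.06600, 2017.

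[9] L. M. Pecora and T. L. Carroll, "Synchronization in chaotic systems," *Physical Review Letters*, vol. 64, 1990.

[10] F. Flandoli, B. Gess and M. Scheutzow, "Synchronization by noise," arXiv:1411.1340, 2014.

[11] Y. Yomdin, "Volume growth and entropy," *Israel Journal of Mathematics*, vol. 57, 1987.

[12] O. S. Kozlovski, "An integral formula for topological entropy of $C^\infty$ maps," *Ergodic Theory and Dynamical Systems*, vol. 18, 1998.

[13] D. Burguet, "Entropy of physical measures for $C^\infty$ smooth systems," arXiv:1812.04308, 2018.

[14] R. S. Smith, "A decoupled feedback structure for covertly appropriating networked control systems," *IFAC World Congress*, 2011.

[15] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956.

[16] G. A. Margulis, *Discrete Subgroups of Semisimple Lie Groups*, Springer, 1991.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

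[18] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.
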